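# Unconstrained realizations of discrete-time polynomial response maps: delays, cascades, and nonnegative integer rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical realization of a polynomial response map $f$ has the least possible dimension $n(f)$, but its state space may be singular. We ask whether $n(f)$ controls the least number $\nu(f)$ of scalar polynomial difference equations, or unit delays, that realize $f$. The ground field has characteristic zero.

For finitely realizable maps of finite total degree with $m$ inputs, we prove that $\nu(f)\le m\,n(f)$. With one input, such a map has a minimal realization on an affine space, given by a cascade of linear systems. This extends a theorem of Gilbert from degree two to all degrees, and it fails with two inputs.

For bounded maps there is no bound, even when $n(f)=2$ and there is one input and one output. Each nonnegative integer matrix $S$ with distinct rows determines a bounded scalar map $f_S$ for which $n(f_S)$ is the rank of $S$, while $\nu(f_S)$ is exactly its nonnegative integer rank. Over the reals, the latter is also the least dimension of a $C^\infty$ realization of $f_S$ on any manifold, even a time-varying one.

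## Notations

| Symbol | Meaning | Section |
|---|---|---|
| $\Psi$ | algebra of formal Volterra series | 2 |
| $\mathcal L_f,\ \mathcal A_f$ | observation space and algebra | 2 |
| $n(f)$ | dimension of the canonical realization | 2 |
| $\nu(f)$ | delay number | 2 |
| $\operatorname{rank}_{\mathbb N}S$ | nonnegative integer rank | 3 |
| $\langle\lambda\rangle$ | the series $\prod_t\lambda(\xi_t)$ | 5.1 |

## 1 Introduction

The dimension of a minimal linear system counts two things: the degrees of freedom of its state, and the delays needed to build it. In the polynomial realization theory of Sontag (2026), these counts separate. The first is the dimension $n(f)$ of the canonical state space. The second is the least $N$ for which $f$ is realized by equations
$$x(t+1)=P(x(t),u(t)),\qquad y(t)=h(x(t)),\qquad x(t)\in k^N,$$
with $P$ and $h$ polynomial. Such realizations are called *unconstrained*, and we write $\nu(f)$ for the least $N$.

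What is known is collected in Sontag (2026, §8.2). One has $\nu(f)=n(f)$ for single-output bilinear maps (Kalman, Pearlman) and for scalar homogeneous maps of degree two (Gilbert). Sontag gives a four-input map with $n(f)=4$ and $\nu(f)=5$. He also shows that writing down the *canonical* realization may take arbitrarily many equations when $n(f)=3$. Those maps, however, depend only on the last three inputs, so they have $\nu(f)=3$.

This leaves a question that seems not to have been asked. *If we may choose any realization, does $n(f)$ bound the number of delays?* A nonsingular affine variety of dimension $n$ embeds in $k^{2n+1}$, so a positive answer would follow if the singularities of a system could be removed at bounded cost in dimension.

We answer the question in characteristic zero, with the number $m$ of inputs held fixed. The answer differs for two classes of maps that both admit state-affine realizations.

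*If $f$ is finitely realizable and has finite total degree, then $\nu(f)\le m\,n(f)$. In particular, $\nu(f)=n(f)$ when $m=1$* (Theorem 4.1).

Now suppose only that the degree in each past input is uniformly bounded. For a nonnegative integer matrix $S$ with distinct rows, let $f_S$ be given by
$$y(t)=\sum_i\ \prod_{s<t}\ \prod_j\Bigl(1-\frac{u(s)}{j}\Bigr)^{S_{ij}}. \tag{1.1}$$

*The dimension $n(f_S)$ is the rank of $S$. The delay number $\nu(f_S)$ is the least inner dimension of a factorization of $S$ into two nonnegative integer matrices. Over $\mathbb R$, no $C^\infty$ realization has smaller dimension* (Theorem 5.2).

It follows that $\nu$ is unbounded on scalar bounded maps of dimension two. Lower bounds for linear programming formulations of polytopes also become lower bounds for smooth realizations.

Sections 2 and 3 give the background, and Sections 4 and 5 contain the proofs. Examples are in Section 6, and related work is discussed in Section 7.

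## 2 The Systems Setup

Throughout, $k$ is a field of characteristic zero and $K$ is its algebraic closure. Inputs take values in $U=k^m$ and outputs in $k^p$. We write $U^*$ for the set of finite input sequences, and $vw$ for $v$ followed by $w$. The terminology of this section is Sontag's, except for Definition 2.1.

Let $\xi_t$ be an $m$-tuple of variables standing for the input applied $t$ steps ago. The algebra $\Psi$ consists of the formal power series in $\xi_1,\xi_2,\dots$ that have finite degree in each variable. These series define functions on $U^*$, unchanged by leading zeros. A *polynomial response map* is an element $f$ of $\Psi^p$. It is *bounded* if its degrees in the separate variables have a common bound, and *finite* if its total degree is finite.

Put $\psi^w(v):=\psi(vw)$. The components of all the $f^w$ span the *observation space* $\mathcal L_f$ and generate the *observation algebra* $\mathcal A_f$. We set
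$$n(f):=\operatorname{trdeg}_k\mathcal A_f,$$
and $f$ is *finitely realizable* if this is finite.

A system with transition map $P$, output map $h$ and initial state $x^\#$ *realizes* $f$ if $h(P(x^\#,w))=f(w)$ for all $w$. Except in Definition 5.2, we require $P(x^\#,0)=x^\#$. A system is *quasi-reachable* if its reachable states are Zariski dense.

We use the following results of Sontag (2026, §§5.1, 5.4, 7.1, 7.3, 7.4).

- **(S1)** Every realization of $f$ has dimension at least $n(f)$. Those attaining this value are called *minimal*. If $n=n(f)<\infty$, then $\mathcal A_f$ embeds in $k[\xi_1,\dots,\xi_n]$.
- **(S2)** The map $f$ is bounded and finitely realizable if and only if $\dim\mathcal L_f<\infty$.
- **(S3)** Quasi-reachable realizations correspond to the algebras between $\mathcal A_f$ and $\Psi$ that are stable under all $\psi\mapsto\psi^u$. One realization *dominates* another when its algebra is larger. The integral closure of $\mathcal A_f$ in its quotient field is such an algebra. For finitely realizable $f$, the minimal realizations among these have algebras algebraic over $\mathcal A_f$.

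**Definition 2.1.** The *delay number* $\nu(f)\le\infty$ is the least $N$ such that $f$ has a polynomial realization with state space $k^N$.

A system on $k^N$ is a *cascade of linear systems* if $x^\#=0$ and its state splits into blocks satisfying
$$x_i(t+1)=A_ix_i(t)+B_i(x_1(t),\dots,x_{i-1}(t),u(t)),$$
with $A_i$ linear and $B_i$ polynomial.

## 3 Algebraic Preliminaries

**Definition 3.1.** For $S\in\mathbb N^{r\times c}$, the *nonnegative integer rank* $\operatorname{rank}_{\mathbb N}S$ is the least $N$ such that $S=S'S''$ with $S'\in\mathbb N^{r\times N}$ and $S''\in\mathbb N^{N\times c}$.

We need four standard facts over $K$. For the group theory, see Borel (1991).

- **(A1)** Unipotent algebraic groups are connected, and their orbits in affine varieties are closed. Algebraic subgroups of a vector space are linear subspaces.
- **(A2)** A bijective morphism between nonsingular irreducible varieties is an isomorphism.
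- **(A3)** Every representation of a connected solvable linear algebraic group is triangular in some basis.
- **(A4)** Let $\mathbf B$ be a Borel subgroup of a linear algebraic group $\mathbf G$, and let $K'\supseteq K$ be algebraically closed. Then
$$\mathbf G\bigl(K'((\epsilon))\bigr)=\mathbf G\bigl(K'[[\epsilon]]\bigr)\,\mathbf B\bigl(K'((\epsilon))\bigr).$$

In (A4), the Iwasawa decomposition, $\mathbf G$ need not be connected or reductive. Indeed, $\mathbf G/\mathbf B$ is complete, so its $K'((\epsilon))$-points extend over $K'[[\epsilon]]$. They then lift to $\mathbf G$ by Hensel's lemma, since $\mathbf G\to\mathbf G/\mathbf B$ is smooth and onto.

## 4 Finite Response Maps

In this section $f$ is finitely realizable, of total degree at most $d$, and $n=n(f)$. We shall show that attaching a short record of recent inputs to the canonical state space turns it into an affine space.

Varieties are identified with their $K$-points, and inputs may take values in $K^m$. All varieties constructed below are Galois stable, hence defined over $k$.

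### 4.1 Long-Term Memory

By (S2), the space $L:=k+\mathcal L_f$ is finite dimensional. Let $V:=\operatorname{Hom}_k(L,K)$, and let $F(u)$ be the transpose of $\psi\mapsto\psi^u$. It depends polynomially on $u$. Put
$$F_0:=F(0),\qquad F(u_1\cdots u_t):=F(u_t)\cdots F(u_1).$$
If $x^\#$ is evaluation at the empty sequence, then $F(w)x^\#$ is evaluation at $w$, and $F_0x^\#=x^\#$. The closure $X$ of these points is the canonical state space. It is irreducible, has dimension $n$, and is stable under every $F(u)$.

Let $V^i$ be the annihilator of the elements of $L$ of total degree less than $i$. Thus $V=V^0\supseteq\dots\supseteq V^{d+1}=0$. The map $\psi\mapsto\psi^u$ does not raise total degree, and $\psi\mapsto\psi^u-\psi^0$ lowers it. Therefore
$$F(w)V^i\subseteq V^i,\qquad \bigl(F(w)-F_0^{|w|}\bigr)V^i\subseteq V^{i+1}. \tag{4.1}$$

Let $s:=\dim V$ and $M:=F_0^sV$. Let $E$ be the projection onto $M$ along $\ker F_0^s$; it is a polynomial in $F_0$. The restriction of $F_0$ to $M$ is invertible and preserves each $M^i:=M\cap V^i$. Define endomorphisms of $M$ by
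$$G(w):=EF(w)|_M,\qquad \eta(w):=G(w)F_0^{-|w|}.$$
By (4.1), $\eta(w)$ is *unitriangular*, meaning that $(\eta(w)-1)M^i\subseteq M^{i+1}$ for all $i$. In particular, $G(w)$ has an inverse that is polynomial in $w$.

**Lemma 4.1.** *If $|w|\ge(d+1)s$, then $F(w)V=F(w)M$.*

*Proof.* We show by induction on $i$ that $F(w)V\subseteq F(w)M+V^i$ when $|w|\ge is$. This is trivial for $i=0$.

Write $w=w'w''$ with $|w'|\ge is$ and $|w''|=s$. For $x\in V$, the induction hypothesis gives $F(w')x=F(w')y+x'$, with $y\in M$ and $x'\in V^i$. Since $F_0^sx'\in M^i$, it equals $F_0^{|w|}y'$ for some $y'\in M^i$. Modulo $V^{i+1}$, (4.1) gives
$$F(w'')x'\equiv F_0^sx'=F_0^{|w|}y'\equiv F(w)y'.$$
Hence $F(w)x\equiv F(w)(y+y')$. ∎

Put $Z:=X\cap M$ and $e:=\dim Z$. Let $H$ be the group of unitriangular automorphisms of $M$ that preserve $Z$.

**Lemma 4.2.** *We have $F_0Z=Z=EX$. Each $\eta(w)$ belongs to $H$. Any closed subgroup of $H$ containing all the $\eta(w)$ is transitive on $Z$.*

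*Proof.* By the descending chain condition, an automorphism of $M$ that maps $Z$ into itself maps it onto itself. Thus $F_0Z=Z$. Since $F_0^sEX=F_0^sX\subseteq Z$, we get $EX\subseteq Z$. The reverse inclusion is clear.

It follows that $G(w)Z\subseteq Z$, so $G(w)Z=Z$ and $\eta(w)\in H$. The points $\eta(w)x^\#=EF(w)x^\#$ are dense in $Z$. An orbit containing them is closed by (A1), so it is all of $Z$. ∎

**Lemma 4.3.** *There is an isomorphism $(z_0,\dots,z_d)$ from $Z$ onto a product of vector spaces $W_0\times\dots\times W_d$, defined over $k$ and sending $x^\#$ to $0$. In these coordinates the maps $\eta F_0$, for $\eta\in H$, have the form*
$$z_i\mapsto A_iz_i+B_i(z_0,\dots,z_{i-1},\eta),$$
*where $A_i$ is linear and independent of $\eta$, and $B_i$ is polynomial.*

*Proof.* The image $Z_i$ of $Z$ in $M/M^i$ is an $H$-orbit, hence closed, irreducible and nonsingular. Here $Z_0$ is a point and $Z_{d+1}=Z$.

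On the stabilizer of $x^\#+M^i$, the rule $\eta\mapsto\eta x^\#-x^\#$ defines a homomorphism into $M^i/M^{i+1}$. Its image $W_i$ is a linear subspace, by (A1). The fiber of $Z_{i+1}\to Z_i$ through $x^\#$ is $x^\#+W_i$. The group $H$ is transitive on $Z_i$ and acts trivially on $M^i/M^{i+1}$, so every fiber is a coset of $W_i$. Also $F_0W_i=W_i$, because $F_0$ fixes $x^\#$ and preserves $Z$.

Choose a linear projection $\pi_i:M/M^{i+1}\to W_i$ defined over $k$, and put $z_i(x):=\pi_i(x-x^\#)$. The resulting map $Z_{i+1}\to Z_i\times W_i$ is bijective, hence an isomorphism by (A2). Induction on $i$ gives the coordinates.

Finally, let $A_i:=F_0|_{W_i}$. The function $z_i(\eta F_0x)-A_iz_i(x)$ is polynomial on $H\times Z_{i+1}$ and is unchanged when $x$ is translated by $W_i$. It therefore depends only on $\eta,z_0,\dots,z_{i-1}$. ∎

### 4.2 Adjoining a Shift Register

Let $J_t$ be the closure of
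$$\{(F(w)x,w):x\in X,\ w\in U^t\}.$$
It is irreducible, and its algebra over $k$ is $\mathcal A_f[\xi_1,\dots,\xi_t]\subseteq\Psi$. It is the state space of the quasi-reachable realization that stores both the canonical state and the last $t$ inputs.

**Lemma 4.4.** *For some $\ell\le n-e$, the map $(x,w)\mapsto(Ex,w)$ is an isomorphism $J_\ell\to Z\times U^\ell$.*

*Proof.* For every $t$, this map has the polynomial section
$$\iota_t(y,w):=\bigl(F(w)G(w)^{-1}y,\ w\bigr),$$
which is therefore a closed immersion. Put $\delta_t:=\dim J_t-mt$. Then $\delta_0=n$ and $\delta_t\ge e$. Since $J_t$ is irreducible, $\delta_t=e$ exactly when $\iota_t$ is an isomorphism.

Suppose $t\ge(d+1)s$, $w\in U^t$ and $x\in X$. Lemma 4.1 gives $F(w)x=F(w)y$ with $y\in M$. Then $G(w)y=EF(w)x\in Z$, so $(F(w)x,w)$ is in the image of $\iota_t$. Hence $\delta_t=e$ for all large $t$.

Let $\sigma$ be the injective endomorphism $\xi_j\mapsto\xi_{j+1}$ of $\Psi$. Stability of $\mathcal A_f$ gives $\mathcal A_f\subseteq\sigma(\mathcal A_f)[\xi_1]$. Consequently
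$$\mathcal A_f[\xi_1,\dots,\xi_{t+1}]\ \subseteq\ \sigma(\mathcal A_f)[\xi_1,\dots,\xi_{t+1}]=\sigma\bigl(\mathcal A_f[\xi_1,\dots,\xi_t]\bigr)[\xi_1].$$
The two algebras have transcendence degrees $\delta_{t+1}+m(t+1)$ and $\delta_t+m(t+1)$. So $\delta_t-\delta_{t+1}$ is the transcendence degree gained by adjoining $\sigma(\mathcal A_f)$ to $\mathcal A_f[\xi_1,\dots,\xi_{t+1}]$.

This gain is nonnegative and nonincreasing in $t$. Thus $\delta_t$ decreases strictly until it reaches $e$. Take $\ell$ to be the first $t$ at which it does. ∎

**Theorem 4.1.** *Let $f$ be finite and finitely realizable, with $m$ inputs and any number of outputs.*

*(a) There are integers $e,\ell\ge0$ with $e+\ell\le n(f)$ such that $\mathcal A_f[\xi_1,\dots,\xi_\ell]$ is a polynomial ring in $e+m\ell$ variables. The corresponding realization is a cascade of linear systems. In particular,*
$$n(f)\le\nu(f)\le m\,n(f).$$

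*(b) If $m=1$, this cascade is minimal, and it dominates every minimal quasi-reachable realization of $f$.*

*Proof.* (a) Use the coordinates $(y,w)=(Ex,w)$ on $J_\ell$. The block $w$ is a linear shift register. Under an input $u$, the block $y$ becomes
$$G(wu)G(w)^{-1}y=\bigl[\eta(wu)\,F_0\,\eta(w)^{-1}F_0^{-1}\bigr]F_0\,y.$$
Since $F_0$ normalizes $H$, the bracket is an element of $H$, and it depends polynomially on $(w,u)$. Lemma 4.3 now gives a cascade with blocks $w,z_0,\dots,z_d$. The output is linear in $x$, hence polynomial in these coordinates.

(b) Minimality follows from (a) and (S1). Let $\psi$ belong to the algebra of a minimal quasi-reachable realization. We must show that $\psi\in\mathcal A_f[\xi_1,\dots,\xi_\ell]$.

By (S3), there is a relation $\sum_{i\le r}a_i\psi^i=0$ with $a_i\in\mathcal A_f$ and $a_r\ne0$. Let $D$ bound the total degrees of the $a_i$. Set $\xi_j=0$ for $j>t$, with $t$ large enough that $a_r$ remains nonzero. If the resulting truncation of $\psi$ had degree greater than $D$, the term $a_r\psi^r$ could not cancel. So $\psi$ has finite total degree.

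Thus $f':=(f,\psi)$ is finite, and $\mathcal A_{f'}$ is algebraic over $\mathcal A_f$. The numbers $\delta_t$, $e$ and $\ell$ are therefore the same for $f'$ as for $f$. Mark the other objects attached to $f'$ with primes.

The restriction map $\pi:V'\to V$ is onto and intertwines $F'(u)$ with $F(u)$. It therefore intertwines $E'$ with $E$, and $\eta'(w)$ with $\eta(w)$. The closed group generated by the $\eta'(w)$ thus acts compatibly on $Z'$ and $Z$, and it is transitive on both by Lemma 4.2.

The fibers of $Z'\to Z$ are orbits of stabilizers, so they are connected by (A1). They have dimension zero, so they are points. By (A2), $Z'\to Z$ is an isomorphism. Lemma 4.4 shows that $J'_\ell\to J_\ell$ is one too, and hence $\psi\in\mathcal A_f[\xi_1,\dots,\xi_\ell]$. ∎

## 5 Multipliers and Nonsingular Realizations

### 5.1 Multipliers

For $\lambda\in k[T_1,\dots,T_m]$ with $\lambda(0)=1$, put
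$$\langle\lambda\rangle:=\prod_{t\ge1}\lambda(\xi_t)\in\Psi.$$
We denote its value at $w=u_1\cdots u_t$ by $\lambda(w)=\lambda(u_1)\cdots\lambda(u_t)$. Since $\langle\lambda\rangle^u=\lambda(u)\langle\lambda\rangle$, this series is a common eigenfunction of the Koopman operators $\psi\mapsto\psi^u$.

**Definition 5.1.** The polynomial $\lambda$ is a *multiplier* of $f$ if $\langle\lambda\rangle\in\mathcal A_f$. The *exponent matrix* $S$ of $\lambda_1,\dots,\lambda_r$ is defined by
$$\lambda_i=\prod_{j=1}^cq_j^{S_{ij}},$$
where $q_1,\dots,q_c$ are the distinct irreducible factors, normalized by $q_j(0)=1$.

The product $q_1\cdots q_c$ is squarefree. Hence each $q_j$ has a zero $a_j\in K^m$ at which the gradient of this product is nonzero. When $k=\mathbb R$ and all the $a_j$ can be chosen real, we say that the multipliers are of *real type*. For $m=1$, this means that all their roots are real.

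**Definition 5.2.** A *nonsingular system of dimension $N$* is one of the following.

(a) An *algebraic* system. Its state space is a possibly infinite disjoint union of nonsingular $N$-dimensional varieties over $K$, its inputs lie in $K^m$, and $P$ and $h$ are morphisms.

(b) A *smooth* system, when $k=\mathbb R$. Its state space is an $N$-dimensional manifold, not necessarily connected, and $P$ and $h$ are $C^\infty$.

In both cases the initial state need not be an equilibrium.

An unconstrained realization gives a system of kind (a) by extension of scalars. Time-varying systems are included, by taking one copy of the state space for each instant.

In §5.2 we fix a nonsingular realization of $f$ of dimension $N$, and multipliers $\lambda_1,\dots,\lambda_r$ of $f$, of real type in the smooth case. Let $\kappa=K$ in the algebraic case and $\kappa=\mathbb R$ in the smooth case. In local coordinates, all maps have formal Taylor expansions over $\kappa$, compatible with composition and differentiation.

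Each $\langle\lambda_i\rangle$ is a polynomial in the components of finitely many $f^w$. The same polynomial in the components of $h(P(\cdot,w))$ is a regular, or smooth, function $\varphi_i$ of the state, and
$$\varphi_i(P(x^\#,w))=\lambda_i(w)\quad\text{for all }w. \tag{5.1}$$

Let $\beta=(\beta_1,\dots,\beta_c)$ be formal variables, and write $\beta^{S_i}:=\prod_j\beta_j^{S_{ij}}$.

### 5.2 Deformations with Fixed Endpoints

We first find perturbations of the input that cross every hypersurface $q_j=0$ without moving the final state.

**Lemma 5.1.** *There is a reachable state $z_0$ with the following property. For each $z$ reachable from $z_0$, there is an input sequence $w(\beta)$ with entries in $\kappa[[\beta]]^m$ such that:*

*(i) the formal expansion of $P(z,w(\beta))$ is constant;*

*(ii) for each $i$, $\lambda_i(w(\beta))$ is $\beta^{S_i}$ times a unit of $\kappa[[\beta]]$.*

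*Proof.* Let $\rho(z)\le N$ be the largest rank of the differential of $w\mapsto P(z,w)$, over input sequences of all lengths. Since $P(P(z,v),w)=P(z,vw)$, this number cannot increase along a trajectory. Choose a reachable $z_0$ at which it takes its least value $\rho$. Then $\rho(z)=\rho$ for every $z$ reachable from $z_0$.

Fix such a $z$. Choose $b_j\in\kappa^m$ transverse to $q_j=0$ at $a_j$, and form the input sequence
$$a(\beta):=(a_1+\beta_1b_1)\cdots(a_c+\beta_cb_c).$$
It satisfies (ii). Put $z':=P(z,a(0))$. For some length, the sequences at which $P(z',\cdot)$ has rank $\rho$ form a nonempty open set. Choose $v$ in this set with all $\lambda_i(v)\ne0$.

Let $\Phi(\beta,\gamma)$ be the expansion of $P(z,a(\beta)(v+\gamma))$, in coordinates centered at its value for $\beta=\gamma=0$. Since $\rho(z)=\rho$, all Jacobian minors of $\Phi$ of order $\rho+1$ vanish. After renumbering, the minor
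$$\frac{\partial(\Phi_1,\dots,\Phi_\rho)}{\partial(\gamma_1,\dots,\gamma_\rho)}$$
is a unit. The formal implicit function theorem gives $\gamma(\beta)$, with $\gamma(0)=0$, such that $\Phi_l(\beta,\gamma(\beta))=0$ for $l\le\rho$.

By Cramer's rule, every $d\Phi_l$ is a combination of $d\Phi_1,\dots,d\Phi_\rho$ with power series coefficients. So every $\Phi_l(\beta,\gamma(\beta))$ has zero differential, and it vanishes because the characteristic is zero. Take $w(\beta):=a(\beta)(v+\gamma(\beta))$. ∎

The next definition records a finite part of a tangent cone, together with the leading terms of the $\varphi_i$.

**Definition 5.3.** Fix integers $d_1,\dots,d_r\ge0$, and put $d:=\max(1,d_1,\dots,d_r)$. A *marked algebra* is a commutative graded $K$-algebra
$$\Gamma=K\oplus\Gamma^1\oplus\dots\oplus\Gamma^d,$$
generated by $\Gamma^1$, with $\dim\Gamma^1\le N$, together with nonzero elements $Q_i\in\Gamma^{d_i}$.

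Let $D$ be an integral domain containing $K$. A *$D$-morphism* $\Gamma\to\Gamma'$ is a graded $D$-algebra homomorphism $\Gamma\otimes D\to\Gamma'\otimes D$ that sends each $Q_i$ to $\chi_iQ_i'$, for some nonzero $\chi_i\in D$. Its *rank* is its rank as a linear map over the quotient field of $D$.

An *$S$-morphism* is a $K[[\beta]]$-morphism in which each $\chi_i$ is $\beta^{S_i}$ times a unit.

**Lemma 5.2.** *For some $d_1,\dots,d_r$, there is an infinite chain of marked algebras and $S$-morphisms*
$$\cdots\to\Gamma_2\to\Gamma_1\to\Gamma_0.$$

*Proof.* Let $w_0$ steer $x^\#$ to $z_0$. Apply Lemma 5.1 repeatedly, to obtain sequences $w_t(\beta)$ and states $z_t=P(z_{t-1},w_t(0))$ for $t\ge1$.

Choose coordinates $x=(x_1,\dots,x_N)$ centered at $z_t$. Let $g_t$ be the expansion of $P(x^\#,\cdot)$ at the sequence $w_0w_1(0)\cdots w_t(0)$, with all the input values varying. Define
$$I_t:=\{a\in\kappa[[x]]:a\circ g_t=0\},\qquad R_t:=\kappa[[x]]/I_t.$$
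Then $R_t$ is a Noetherian local ring, whose maximal ideal $\mathfrak m_t$ is generated by $N$ elements. Let $\varphi_{it}\in R_t$ be the class of the expansion of $\varphi_i$. By (5.1), its composition with $g_t$ is the expansion of a nonzero polynomial. So $\varphi_{it}\ne0$.

Substituting the expansion of $P(x,w_t(\beta))$ at $z_{t-1}$ defines a homomorphism $\theta_t:\kappa[[x]]\to\kappa[[x]][[\beta]]$. The series $(\theta_ta)\circ g_{t-1}$ is obtained from $a\circ g_t$ by specializing the last block of inputs to $w_t(\beta)$. Hence, for $a\in I_t$, every $\beta$-coefficient of $\theta_ta$ lies in $I_{t-1}$. We obtain
$$\theta_t:R_t\to R_{t-1}[[\beta]].$$
The same specialization, applied to (5.1), gives
$$\theta_t(\varphi_{it})=\lambda_i(w_t(\beta))\,\varphi_{i,t-1}. \tag{5.2}$$
By Lemma 5.1(i), the substituted series vanish at $x=0$. Therefore
$$\theta_t(\mathfrak m_t^l)\subseteq\mathfrak m_{t-1}^l[[\beta]]\quad\text{for all }l. \tag{5.3}$$

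By Krull's intersection theorem, there is a largest $d_{it}$ with $\varphi_{it}\in\mathfrak m_t^{d_{it}}$. Take the coefficient of $\beta^{S_i}$ in (5.2). By Lemma 5.1(ii) and (5.3), we get $d_{i,t-1}\ge d_{it}$. Thus each $d_{it}$ is eventually constant, say equal to $d_i$.

Discard the earlier indices, and put
$$\Gamma_t:=\bigoplus_{l\le d}\bigl(\mathfrak m_t^l/\mathfrak m_t^{l+1}\bigr)\otimes_\kappa K,$$
with products of degree greater than $d$ set to zero. Mark it by the classes of the $\varphi_{it}$ in degree $d_i$. By (5.2) and (5.3), the $\theta_t$ induce $S$-morphisms. ∎

### 5.3 From a Chain to a Factorization

The states $z_t$ need never recur. The next lemma produces an endomorphism nonetheless.

**Lemma 5.3.** *Given a chain as in Lemma 5.2, some marked algebra $\Gamma$ has an $S$-morphism $\Theta:\Gamma\to\Gamma$ with $\det\Theta\ne0$.*

*Proof.* The morphisms of a given rank between two marked algebras are described by polynomial equations and inequations over $K$. By the Nullstellensatz, if there is a $D$-morphism of some rank, then there is a $K$-morphism of the same rank. In particular, there are $K$-morphisms $\Gamma_{t+1}\to\Gamma_t$ for all $t$.

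Let $\mu_s$ be the least rank of a $K$-morphism $\Gamma_t\to\Gamma_s$, over all $t\ge s$. Composing with a $K$-morphism $\Gamma_{s+1}\to\Gamma_s$ shows that
$$\mu_s\le\mu_{s+1}\le\binom{N+d}{d}.$$
Fix $s$ such that $\mu_t$ has one value $\mu$ for all $t\ge s$. Choose $K$-morphisms of rank $\mu$,
$$\alpha:\Gamma_t\to\Gamma_s\quad(t\ge s),\qquad \alpha':\Gamma_{t'}\to\Gamma_{t+1}\quad(t'\ge t+1).$$
Their images $\Gamma':=\operatorname{im}\alpha$ and $\Gamma:=\operatorname{im}\alpha'$ are marked algebras of dimension $\mu$.

For any $D$-morphism $\theta:\Gamma_{t+1}\to\Gamma_t$, the composite $\alpha\theta\alpha'$ has rank at least $\mu_s=\mu$. So $\alpha\theta|_\Gamma:\Gamma\to\Gamma'$ is invertible over the quotient field of $D$. Apply this to a $K$-morphism $\theta^0$ and to the given $S$-morphism $\theta$, and put
$$\Theta:=(\alpha\theta^0|_\Gamma)^{-1}\circ(\alpha\theta|_\Gamma).$$
The first factor is a $K$-morphism, so $\Theta$ is an $S$-morphism. ∎

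**Lemma 5.4.** *If a marked algebra $\Gamma$ has an $S$-morphism $\Theta:\Gamma\to\Gamma$ with $\det\Theta\ne0$, then $\operatorname{rank}_{\mathbb N}S\le\dim\Gamma^1$.*

*Proof.* Let $\mathbf G\subseteq GL(\Gamma)$ be the algebraic group of graded algebra automorphisms that preserve each line $KQ_i$. It acts on these lines by characters $\chi_i$. Fix a Borel subgroup $\mathbf B$. By (A3), $\mathbf B$ is triangular on $\Gamma^1$, with diagonal characters $\omega_1,\dots,\omega_{N'}$, where $N'=\dim\Gamma^1$.

The $\mathbf B$-module $\Gamma^{d_i}$ is a quotient of $\operatorname{Sym}^{d_i}\Gamma^1$, whose composition factors are monomials in the $\omega_l$. Hence
$$\chi_i|_{\mathbf B}=\prod_l\omega_l^{S'_{il}},\qquad S'_{il}\in\mathbb N. \tag{5.4}$$

Fix $j$. Let $K_j$ be an algebraically closed field containing the ring of power series in the variables $\beta_{j'}$, $j'\ne j$. Then $K[[\beta]]\subseteq K_j[[\beta_j]]$, and $\Theta\in\mathbf G(K_j((\beta_j)))$. By (A4),
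$$\Theta=\gamma_j\Theta_j,\qquad \gamma_j\in\mathbf G(K_j[[\beta_j]]),\quad \Theta_j\in\mathbf B(K_j((\beta_j))).$$
Both $\gamma_j^{-1}$ and $\Theta$ have entries in $K_j[[\beta_j]]$, so $\Theta_j$ does too. Its diagonal entries on $\Gamma^1$ are nonzero, and thus
$$S''_{lj}:=\operatorname{ord}_{\beta_j}\omega_l(\Theta_j)\in\mathbb N.$$
Since $\chi_i(\gamma_j)$ is a unit, (5.4) gives
$$S_{ij}=\operatorname{ord}_{\beta_j}\chi_i(\Theta)=\operatorname{ord}_{\beta_j}\chi_i(\Theta_j)=\sum_lS'_{il}S''_{lj}.$$
The matrix $S'$ was chosen independently of $j$, so $S=S'S''$. ∎

Lemmas 5.2, 5.3 and 5.4 together prove the lower bound.

**Theorem 5.1.** *Let $f$ be any polynomial response map, and let $S$ be the exponent matrix of finitely many multipliers of $f$. Every algebraic nonsingular realization of $f$ has dimension at least $\operatorname{rank}_{\mathbb N}S$. If $k=\mathbb R$ and the multipliers are of real type, the same holds for every smooth realization.*

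### 5.4 The Exact Formula

**Theorem 5.2.** *Let $\lambda_1,\dots,\lambda_r\in k[T_1,\dots,T_m]$ be distinct, with $\lambda_i(0)=1$ and exponent matrix $S$. Let $f=\sum_i\langle\lambda_i\rangle$ be the bounded response of the system*
$$x_i(t+1)=\lambda_i(u(t))\,x_i(t),\qquad x_i^\#=1,\qquad y(t)=x_1(t)+\dots+x_r(t). \tag{5.5}$$
*Then*
$$n(f)=\operatorname{rank}S,\qquad \nu(f)=\operatorname{rank}_{\mathbb N}S.$$
*Moreover, $\operatorname{rank}_{\mathbb N}S$ is the least dimension of an algebraic nonsingular realization of $f$. If $k=\mathbb R$ and the $\lambda_i$ are of real type, it is also the least dimension of a smooth realization.*

*Proof.* Distinct homomorphisms from the monoid $U^*$ to $(k,\cdot)$ are linearly independent. So the vectors $(\lambda_i(w))_i$ span $k^r$. Since $f^w=\sum_i\lambda_i(w)\langle\lambda_i\rangle$, the $\langle\lambda_i\rangle$ span $\mathcal L_f$. In particular, the $\lambda_i$ are multipliers, and Theorem 5.1 gives the lower bounds.

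The same independence shows that distinct monomials in $\langle q_1\rangle,\dots,\langle q_c\rangle$ are linearly independent. These series are therefore algebraically independent. The algebra $\mathcal A_f$ is generated by the monomials in them whose exponents are the rows of $S$, so $n(f)=\operatorname{rank}S$.

Finally, let $S=S'S''$ over $\mathbb N$, with inner dimension $N$. Then $f$ is realized on $k^N$ by
$$z_l(t+1)=z_l(t)\prod_jq_j(u(t))^{S''_{lj}},\qquad z_l^\#=1,\qquad y(t)=\sum_i\prod_lz_l(t)^{S'_{il}}.\qquad ∎$$

The maps $f_S$ of (1.1) are the case $m=1$, $q_j=1-T/j$. Over $\mathbb R$, their multipliers $\lambda_i$ are of real type.

## 6 Other Topics

### 6.1 Low Dimensions

**Corollary 6.1.** *Every polynomial response map with $n(f)\le1$ has $\nu(f)=n(f)$. Among bounded maps with $m=p=1$ and $n(f)=2$, the delay number is finite but unbounded. Over $\mathbb R$, the least dimension of a smooth realization is also unbounded on this class.*

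*Proof.* If $n(f)=0$, then $f$ is constant. If $n(f)=1$, use (S1) to embed $\mathcal A_f$ in a polynomial ring. We apply the Gordan–Noether form of Lüroth's theorem (Schinzel, 2000, §1.2). It says that a subfield of $k(T_1,\dots,T_m)$ of transcendence degree one over $k$, containing a nonconstant polynomial, is $k(q)$ for some polynomial $q$.

The polynomials lying in $k(q)$ form $k[q]$. So $k\ne\mathcal A_f\subseteq k[q]$, and $k[q]$ is the integral closure of $\mathcal A_f$. By (S3), $f$ has a realization on $k$.

For bounded finitely realizable maps, $\nu(f)$ is finite by (S2), using the linear realization on the dual of $\mathcal L_f$. To see that it is unbounded, define $(s_l)_{l\in\mathbb Z}$ by $s_{-1}=s_0=1$ and $s_{l+1}=3s_l-s_{l-1}$. This is the sequence
$$\dots,13,5,2,1,1,2,5,13,\dots$$
For $r\ge2$, let $S_{ij}:=s_{i-j}$, $1\le i,j\le r$. The recurrence shows that $S$ has rank two. Also $S_{ij}=1$ exactly when $j\in\{i,i+1\}$, so the rows remain distinct when every entry $a$ is replaced by $\min(a,2)$.

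If $S=S'S''$ with inner dimension $N$, each truncated row of $S$ is determined by the corresponding truncated row of $S'$. Hence $3^N\ge r$. Theorem 5.2 gives $n(f_S)=2$ and $\nu(f_S)\ge\log_3r$, with the same bound for smooth realizations. ∎

### 6.2 Examples and Counterexamples

**Example 6.1 (Two inputs).** The equality $\nu(f)=n(f)$ for finite maps requires $m=1$. Let $f$ be the response, from the zero state, of
$$x_1^+=u_1,\quad x_2^+=u_2,\quad x_3^+=x_1^2x_2,\quad x_4^+=x_1x_2x_3,\quad x_5^+=x_2x_3^2,\qquad y=x,$$
where $x^+$ denotes the next state. Write $\xi_t=(a_t,b_t)$ and $q=a_3^2b_3$. Then
$$f=(a_1,\ b_1,\ a_2^2b_2,\ a_2b_2q,\ b_2q^2).$$
These components generate $\mathcal A_f$. The first four are algebraically independent and $f_3f_5=f_4^2$, so $n(f)=4$.

A realization on $k^4$ would be quasi-reachable, by (S1). It would give a polynomial ring $A$ in four variables with $\mathcal A_f\subseteq A\subseteq\Psi$. Write $f_4/f_3=\gamma/\alpha$ in lowest terms in $A$. Since $f_5=f_3\gamma^2/\alpha^2$, the element $\alpha^2$ divides $a_2^2b_2$.

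Truncating to finitely many variables shows that $\alpha$ is a constant or a constant multiple of $a_2$. It is not constant, since $f_4/f_3=q/a_2\notin\Psi$. So the quotient field of $A$ contains the five independent elements $a_1,b_1,a_2,b_2,q$, a contradiction. Thus $\nu(f)=5$.

**Example 6.2 (Polytopes).** Let $S$ be an integer slack matrix of a rational polytope of dimension $D\ge1$, with rows indexed by vertices and columns by facets. Then $n(f_S)=D+1$.

By Yannakakis (1991), the nonnegative real rank of $S$ is the *extension complexity* of the polytope, that is, the least number of facets of a polytope projecting onto it. Every polynomial realization of $f_S$ on $k^N$, and every smooth one, has at least this many state variables.

For an explicit gap, take $S_{ab}=(1-a\cdot b)^2$ with $a,b\in\{0,1\}^s$, as in Fiorini et al. (2015). Kaibel and Weltge (2015) proved that its nonnegative real rank is at least $(3/2)^s$. Hence
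$$n(f_S)\le1+\binom{s+1}{2},\qquad (3/2)^s\le\nu(f_S)\le2^s.$$

**Example 6.3 (Degree one).** Let $S$ be a $0/1$ matrix with distinct rows. Take one input for each column, and $q_j=1+T_j$. The response (5.5) then has degree at most one in each variable. Its delay number is the least number of all-ones rectangles that partition the ones of $S$.

Computing that number is NP-hard (Jiang and Ravikumar, 1993). So computing $\nu(f)$ from (5.5), with the $\lambda_i$ given in factored form, is NP-hard.

The log-rank conjecture of communication complexity is equivalent to a quasi-polynomial bound on this partition number in terms of the rank (see Parnas, 2026). It is therefore equivalent to the bound $\nu(f)\le\exp\bigl((\log n(f))^{O(1)}\bigr)$ for these responses.

**Example 6.4 (Regularity).** Let $k=\mathbb R$ and $n=\operatorname{rank}S$. We show that the assertion about smooth realizations in Theorem 5.2 needs both of its hypotheses.

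(a) Take $q_j=1+jT^2$, so that the multipliers are positive and not of real type. Choose $n$ rows forming a basis of the row space of $S$, and store $\log x_i$ for those rows of (5.5). Each stored variable is updated by adding $\log\lambda_i(u)$, and the output is a sum of exponentials of linear forms. This is an analytic realization on $\mathbb R^n$, although $\nu(f)=\operatorname{rank}_{\mathbb N}S$.

Sontag (2026, §8.4) suggests that analytic realizations may improve on polynomial ones. Here two analytic equations can replace arbitrarily many polynomial equations.

(b) The map $f_S$ always has a locally Lipschitz realization with at most $2n+1$ equations. We may assume $r>2n+1$. The reachable states of (5.5) lie in an algebraic set $X\subseteq\mathbb R^r$ of dimension at most $n$. The closure of its set of secant directions is compact and semialgebraic, of dimension at most $2n$.

The kernel of a generic linear map $\pi:\mathbb R^r\to\mathbb R^{2n+1}$ avoids these directions, so $\pi|_X$ has a Lipschitz inverse. Extend that inverse coordinatewise to a Lipschitz map $\tau$ on $\mathbb R^{2n+1}$. With $P,h$ as in (5.5), the system $z^+=\pi P(\tau(z),u)$, $y=h(\tau(z))$, started at $\pi x^\#$, realizes $f_S$. Thus five locally Lipschitz equations suffice for all the two-dimensional examples of Corollary 6.1.

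### 6.3 Suggestions for Further Research

We do not know whether the bound for finite maps can be made independent of $m$. Characteristic zero is used in both main proofs, and we make no claim in positive characteristic. Example 6.4(b) leaves open the least dimension of a $C^l$ realization of $f_S$ for a fixed finite $l\ge1$.

## 7 Connections to Other Work

The framework and the notion of an unconstrained realization are Sontag's. The theorems of Kalman, Pearlman and Gilbert are quoted as reported in Sontag (2026, §8.2). He also proves that finitely realizable finite maps have state-affine cascade realizations (§6.3), whose size is governed by $\dim\mathcal L_f$ and not by $n(f)$. Example 6.1 adapts his unique factorization argument. That argument uses quasi-reachability, which can fail for a realization on $k^N$ once $N>n(f)$. Theorem 5.1 makes no such assumption.

The closest analogue of Theorem 4.1 is the theorem of Crouch (1981) that finite Volterra series in continuous time have minimal realizations on Euclidean spaces. The idea of viewing the state space as a homogeneous space of a nilpotent group is his. For finite Volterra series in discrete time, see also Monaco and Normand-Cyrot (1987). Sontag shows that Crouch's statement fails for canonical discrete-time realizations. Theorem 4.1(b) recovers it for one input, with the largest minimal quasi-reachable realization in place of the canonical one. The additional step is Lemma 4.4, which bounds the cost of noninvertible transitions.

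Minimal realizations on manifolds were constructed by Sussmann (1977) in continuous time, and by Jakubczyk (1980) for invertible discrete-time systems. Corollary 6.1 shows that, without invertibility, the least dimension of a manifold realization is not bounded by any function of the number of degrees of freedom.

Two ingredients of Section 5 have familiar antecedents. The minimal-rank argument of Lemma 5.3 is modeled on the lemma of Harada and Sai (1970). Equation (5.4) is a group version of the principle that Koopman eigenvalues at a fixed point are products of eigenvalues of the linearization; see, for example, Kvalheim and Revzen (2021).

The matrix facts used in Section 6 are not new. In particular, matrices of rank two are known to have unbounded nonnegative integer rank; see Gouveia and Wiebe (2026) and the references there. The contribution here is the identification of that rank with a realization dimension.
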